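# The active set in parabolic boundary control with pointwise boundary state constraints in dimensions two and three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boundary control of a semilinear parabolic equation with smooth data in dimension two or three. The control enters the flux condition linearly and has a quadratic cost. The state obeys a pointwise upper bound on the lateral boundary. We work on an open time interval where the optimality conditions hold in qualified form and the control constraints are inactive. There the multiplier, which is a priori a measure, is a continuous function times the characteristic function of the active set. At every boundary point of the active set where this function is positive, we prove an alternative. Either the active set has density zero, or it is locally bounded by a $C^{1,\alpha}$ hypersurface which moves with finite speed. Nothing is assumed about the active set. The proof treats the optimality system as an obstacle problem for a nonlocal operator with no maximum principle.

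## Keywords

Boundary control, semilinear parabolic equations, pointwise state constraints, active set, free boundary

## 1 THE CONTROL PROBLEM

Let $\Omega$ be a bounded domain of $R^N$ with boundary $\Gamma$, and let $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$. The control $v$ determines the state $y$ through

$$y_t+Ay+\Phi(x,t,y)=0\quad\text{in }Q=\Omega\times]0,T[,\tag{1a}$$

$$\frac{\partial y}{\partial n_A}+\Psi(x,t,y)=v\quad\text{on }\Sigma=\Gamma\times]0,T[,\tag{1b}$$

$$y(\cdot,0)=y_0\quad\text{in }\Omega.\tag{1c}$$

Given a convex set $K_V\subset L^{q_0}(\Sigma)$, with $q_0>N+1$, the constraints are

$$v\in K_V,\qquad y\le\psi\quad\text{on }\bar\Sigma.\tag{2}$$

Problem (P) is to minimize, subject to (1) and (2),

$$J(y,v)=\int_QF(x,t,y)\,dx\,dt+\int_\Sigma\Big(G(x,t,y)+\frac12v^2\Big)dS\,dt+\int_\Omega H(x,y(x,T))\,dx.$$

Two assumptions are in force throughout.

- (A1) $N=2$ or $N=3$, and $\Gamma$ is of class $C^\infty$. The matrix $(a_{ij})$ is smooth, symmetric and positive definite on $\bar\Omega$, and $y_0\in C(\bar\Omega)$.
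- (A2) $\Phi,\Psi,F,G,\psi$ are $C^\infty$ up to the boundary, and $\Phi'_y,\Psi'_y$ are bounded below. The function $H$ is measurable in $x$ and $C^1$ in $y$, and $H,H'_y$ are bounded on bounded sets.

If $\psi$ is a supersolution of (1a) and $y_0\le\psi(\cdot,0)$, the state constraint is equivalent to $y\le\psi$ in $\bar Q$, by comparison.

If $y_0<\psi(\cdot,0)$ on $\Gamma$ and the strong qualification condition holds, a local solution of (P) has an adjoint state $p$ and a measure multiplier $\mu$ (Raymond, 1996, 1997; Casas, 1997). Let $I\subset\,]0,T[$ be an open interval on which the control constraint is inactive. With the sign of $p$ opposite to that in (Raymond, 1996), the optimality conditions give

$$-p_t+Ap+\Phi'_y(\cdot,y)p=F'_y(\cdot,y)\quad\text{in }\Omega\times I,\tag{3a}$$

$$\frac{\partial p}{\partial n_A}+\Psi'_y(\cdot,y)p=G'_y(\cdot,y)+\mu\quad\text{on }\Gamma\times I,\tag{3b}$$

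$$v=-p,\qquad u:=\psi-y\ge0,\qquad\mu\ge0,\qquad u\mu=0\quad\text{on }\Gamma\times I.\tag{3c}$$

An *extremal on $I$* is a weak solution of (1a), (1b), (3) such that $y\in C(\bar\Omega\times I)$, $v\in L^{q_0}_{loc}(\Gamma\times I)$ for some $q_0>N+1$, $p\in L^q_{loc}(I;W^{1,q}(\Omega))$ for some $q>1$, and $\mu$ is a Radon measure. Its active set is

$$Z=\{(x,t)\in\Gamma\times I\mid u(x,t)=0\},$$

with time sections $Z(t)$ and relative boundary $\partial Z$.

Set $n=N-1$ and $a_\Gamma=\sum a_{ij}\mathbf n_i\mathbf n_j$, where $\mathbf n$ is the unit normal. We give $\Gamma$ the metric induced by $(a_{ij})^{-1}$, with gradient $\nabla$ and Laplace–Beltrami operator $\Delta$. Balls $B_r(z)\subset\Gamma\times R$ and Hölder spaces $C^\alpha$ refer to the distance

$$\delta(z,z')=\max\big(\operatorname{dist}(x,x'),|t-t'|^{1/2}\big).$$

For $z_0=(x_0,t_0)$ we write

$$u_{z_0,r}(x,t)=r^{-2}u(\exp_{x_0}(rx),t_0+r^2t),\qquad\operatorname{dens}(z_0,r)=\frac{|Z\cap B_r(z_0)|}{|B_r(z_0)|}.$$

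**Theorem 1** *Assume (A1), (A2), and consider an extremal on $I$. Then $u\in C^1(\Gamma\times I)$, and there is a continuous function $h$ on $\Gamma\times I$, nonnegative on $Z$, such that*

$$\mu=a_\Gamma\,h\,\mathbf 1_Z\,dS\,dt,\qquad\Delta u(\cdot,t)=h(\cdot,t)\mathbf 1_{\{u(\cdot,t)>0\}}\quad\text{for every }t\in I.\tag{4}$$

*At each $z_0=(x_0,t_0)\in\partial Z$ with $h(z_0)>0$, exactly one of the following holds.*

- (i) *(Regular point.) In suitable coordinates $x=(x',x_n)$ on $\Gamma$, we have $Z=\{x_n\le\varphi(x',t)\}$ near $z_0$. The function $\varphi$ has Hölder continuous first derivatives in $x'$ and $t$. Moreover $h$ and $u_t$ are Hölder continuous near $z_0$.*
- (ii) *(Singular point.) We have $\operatorname{dens}(z_0,r)\to0$ as $r\to0$. Every limit of $u_{z_0,r}$ is a nonnegative quadratic form in $x$, independent of $t$, with Laplacian $h(z_0)$.*

*Case (i) holds if and only if $Z(t_0)$ has positive upper density at $x_0$.*

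For the linear-quadratic problem no qualification condition is needed.

**Corollary 2** *Assume (A1), (A2). Let $\Phi,\Psi$ be affine in $y$, and let $F,G,H$ be convex polynomials of degree at most two in $y$. Minimize $J$ over all $v\in L^2(\Sigma)$ such that $y\le\psi$ a.e. on $\Sigma$. If this problem is feasible, its solution defines an extremal on $]0,T[$, to which Theorem 1 applies.*

**Remark** The condition $h>0$ is strict complementarity. Suppose that $N=2$ and that $h>0$ on $Z$ during a compact time interval. By (4), $u(\cdot,t)$ is convex on an arc of fixed length around each point of $Z(t)$. Thus $Z(t)$ consists of a bounded number of arcs and isolated points. The endpoints of the arcs are regular, so they move along $C^{1,\alpha}$ curves.

**Remark** The multiplier does jump in examples. Take the unit disc with polar angle $\omega$, let $-A$ be the Laplacian, and let $\Phi=\Psi=F=\psi=0$. Choose a smooth $h(\omega)$ equal to $-2\cos2\omega$ where $\cos\omega\ge0$ and positive elsewhere. Let $y=y_0$ be the harmonic extension of $-(\cos\omega)_+^2$, let $v=\partial y/\partial n_A$, and let $p$ be the harmonic extension of $-v$. For $G=-hy$ and $H=p(x)y$, the optimality system holds with $\mu=h\mathbf 1_{\{\cos\omega\le0\}}$, and $v$ is optimal by convexity. The lines $\omega=\pm\pi/2$ consist of regular points. The derivative of $v$ has a logarithmic singularity there, so the optimal control is not Lipschitz.

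Section 2 treats a linear problem satisfied by the first derivatives of $u$. Section 3 proves (4) and Corollary 2, and Section 4 proves the alternative. The sign $\lesssim$ denotes an inequality up to a constant independent of the centres and radii involved.

## 2 A NONLOCAL DIRICHLET PROBLEM IN AN ARBITRARY OPEN SET

On $\Gamma\times R$ define, by spectral calculus,

$$D=1-\Delta,\qquad L=(D^2-\partial_t^2)^{1/2}.$$

We use the following standard facts of the parabolic pseudodifferential calculus (Piriou, 1970, 1971; Grubb, 1995).

**(F1)** Let $OP^m$ be the class of operators whose local symbols satisfy, uniformly in $t$,

$$|\partial_{x,t}^\beta\partial_\xi^\alpha\partial_\tau^ja|\lesssim(1+|\xi|+|\tau|^{1/2})^{m-|\alpha|-2j}.$$

These operators are pseudolocal and obey the usual rules for products, commutators and parametrices. They map the parabolic Sobolev space $\mathcal H^\sigma_q$ into $\mathcal H^{\sigma-m}_q$ for $1<q<\infty$. The kernel of an operator of order $-2$ is smooth off the diagonal, and its derivatives of parabolic order $j\geq0$ are $O(\delta^{-n-j})$. The operator $L$ is elliptic in $OP^2$, with principal symbol $(|\xi|^4+\tau^2)^{1/2}$.

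Sobolev embeddings hold with dimension $n+2$, and $\mathcal H^2_q=W^{2,1}_q$. We omit the index $q=2$. Thus

$$\mathcal H^1=L^2(R;H^1(\Gamma))\cap H^{1/2}(R;L^2(\Gamma)),\qquad\|w\|^2_{\mathcal H^1}=\langle Lw,w\rangle.$$

In this section $Z$ is any closed subset of $\Gamma\times R$. Let $\mathcal H_Z$ be the closure in $\mathcal H^1$ of the functions with compact support disjoint from $Z$. For $g\in\mathcal H^{-1}$, we consider compactly supported solutions of

$$w\in\mathcal H_Z,\qquad\nu:=Lw+g\ \text{ is supported in }Z.\tag{5}$$

Then $w=0$ a.e. on $Z$, and $\langle\nu,\chi w\rangle=0$ for every smooth $\chi$. Our condition on $g$ is

$$|\langle g,\phi\rangle|\lesssim r^{n/2+\gamma}\|\phi\|_{\mathcal H^1}\quad\text{whenever }\phi\text{ is supported in a small ball }B_r.\tag{6}$$

If $g\in\mathcal H^{\sigma-1}_q$ with $0<\sigma<1$ and $q\ge2$, then (6) holds with $\gamma=1+\sigma-(n+2)/q$. Indeed, a first difference of $\phi$ with step of parabolic length $\lambda$ has $L^{q'}$ norm $\lesssim|B_r|^{1/2-1/q}\min(\lambda,r)\|\phi\|_{\mathcal H^1}$. This bounds $\phi$ in the Besov space $B^{1-\sigma}_{q',1}\subset\mathcal H^{1-\sigma}_{q'}$. The same implication holds locally.

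We localize (5) by adding a variable. Put $W=e^{-|s|L}w$ and $\zeta=(t,s)\in R^2$, and define

$$\mathcal E(V,V')=\frac12\int_{\Gamma\times R^2}\big(\nabla_\zeta V\cdot\nabla_\zeta V'+DV\,DV'\big).$$

For $V$ of finite energy, the spectral theorem gives

$$\mathcal E(W,V)=\langle Lw,V|_{s=0}\rangle,\qquad\|V|_{s=0}\|^2_{\mathcal H^1}\le\mathcal E(V,V).\tag{7}$$

Let $\tilde B_r(z)=B_r(z)\times]-r^2,r^2[$, and let $\bar W(z,r)$ be the mean of $W$ on this set. Put

$$M(z,r)^2=r^{-n-4}\int_{\tilde B_r(z)}W^2,$$

$$E(z,r)^2=r^{-n}\int_{\tilde B_r(z)}\big(|\nabla_\zeta W|^2+|\nabla^2W|^2+r^{-2}|\nabla W|^2\big),$$

and $\mathcal N=M+E$. The Poincaré and trace inequalities give

$$r^{-n-4}\int_{\tilde B_r}|W-\bar W|^2+r^{-n-2}\int_{B_r}|w-\bar W|^2\lesssim E(z,r)^2.\tag{8}$$

**Theorem 3** *Let $n\le2$, let $w$ be a compactly supported solution of (5), and let $\mathcal T\in OP^0$.*

- (a) *If $g\in L^2$, then $w\in L^q$ for every $q<\infty$.*
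- (b) *If (6) holds with $0<\gamma<1$, then $\mathcal Tw$ is bounded, and $E(z,r)\to0$ as $r\to0$ for every $z$. A representative of $\mathcal Tw$ is continuous off $Z$ and at each point $z$ where $M(z,r)\to0$.*
- (c) *If in addition $\operatorname{dens}(z,r)\ge\kappa>0$ for all $z\in Z$ near $z_0$ and all $r$ below a fixed radius, then $\mathcal Tw$ is Hölder continuous near $z_0$.*

The proof rests on a weighted inequality in $R^n\times R^2$. There we write $\rho=|\zeta|$ and $\delta=\max(|x|,|t|^{1/2},|s|^{1/2})$. For $\xi\ne0$, the operator $-\Delta_\zeta+|\xi|^4$ has the fundamental solution $\frac1{2\pi}\int_0^\infty e^{-\rho|\xi|^2\cosh\omega}d\omega$. Invert the Fourier transform in $x$ and put $\sigma=1/\cosh\omega$. This gives a fundamental solution of $-\Delta_\zeta+\Delta_x^2$:

$$K=\frac{\phi(|x|^2/4\rho)}{2\pi(4\pi\rho)^{n/2}},\qquad\phi(a)=\int_0^1\frac{\sigma^{n/2-1}e^{-a\sigma}}{\sqrt{1-\sigma^2}}\,d\sigma.\tag{9}$$

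The operator is hypoelliptic, so $K$ is smooth away from the origin. By (9) and homogeneity, $K$ is comparable to $\delta^{-n}$, and $|\nabla^i\nabla_\zeta^jK|\lesssim\delta^{-n-i-2j}$.

**Proposition 4** *For $n=1,2$ there is $c>0$ such that every $V\in C_c^\infty(R^n\times R^2)$ satisfies*

$$\int\big(\nabla_\zeta V\cdot\nabla_\zeta(KV)+\Delta V\,\Delta(KV)\big)\ge\frac{V(0)^2}2+c\int\delta^{-n}\big(|\nabla_\zeta V|^2+|\nabla^2V|^2+\delta^{-2}|\nabla V|^2\big).\tag{10}$$

*Proof.* Since $V\Delta V=\frac12\Delta(V^2)-|\nabla V|^2$, the left side equals $\frac12V(0)^2+\mathcal J$, where

$$\mathcal J=\int\Big(\big(|\nabla_\zeta V|^2+(\Delta V)^2\big)K+2\Delta V\,\nabla V\cdot\nabla K-|\nabla V|^2\Delta K\Big).$$

Use polar coordinates $(\rho,\omega)$ for $\zeta$ and discard the angular derivative. Put $m=\rho K$ and $S=V_\rho-\Delta V$. Integration by parts gives

$$\iint2mV_\rho\Delta V\,dx\,d\rho=\iint\big(m_\rho|\nabla V|^2-2V_\rho\nabla V\cdot\nabla m\big)dx\,d\rho.$$

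There is no term at $\rho=0$, because the integral of $m$ over a bounded set of $x$ is $O(\rho|\log\rho|)$. Hence

$$\begin{aligned}\mathcal J&\ge\iiint\big(mS^2-2S\,\nabla V\cdot\nabla m+(m_\rho-\Delta m)|\nabla V|^2\big)dx\,d\rho\,d\omega\\&\ge\iiint\Big(m_\rho-\Delta m-\frac{|\nabla m|^2}m\Big)|\nabla V|^2dx\,d\rho\,d\omega.\end{aligned}$$

We claim that

$$m_\rho-\Delta m-|\nabla m|^2/m\ge cK.\tag{11}$$

Let $\ell=n/2$ and $a=|x|^2/4\rho$. Denote by $[\,\cdot\,]_a$ the mean for the probability density proportional to the integrand in (9), and put $\bar\sigma(a)=[\sigma]_a$. Differentiating (9) shows that the left side of (11) equals $K\,\Xi(a)$, with

$$\Xi(a)=1-\ell+\ell\bar\sigma+a\big(\bar\sigma-[\sigma^2]_a-\bar\sigma^2\big).$$

The derivative of $\sigma^\ell\big(\frac{1-\sigma}{1+\sigma}\big)^{1/2}e^{-a\sigma}$ has integral zero over $[0,1]$. This means that

$$a\big(\bar\sigma-[\sigma^2]_a\big)=\ell(1-\bar\sigma)-\Big[\frac\sigma{1+\sigma}\Big]_a.\tag{12}$$

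Therefore $\Xi(a)=[(1+\sigma)^{-1}]_a-a\bar\sigma^2$.

The derivative of $[b]_a$ is minus the covariance of $b(\sigma)$ and $\sigma$. So $\bar\sigma$ is strictly decreasing, and

$$[(1+\sigma)^{-1}]_a\ge[(1+\sigma)^{-1}]_0=1-\ell+\ell\bar\sigma(0).$$

Since $a\bar\sigma\to\ell$ as $a\to\infty$, the function $a\bar\sigma^2$ attains its maximum at some $a_*>0$. At that point $a([\sigma^2]_a-\bar\sigma^2)=\bar\sigma/2$. By (12) and $\sigma/(1+\sigma)\ge\sigma/2$,

$$a_*\bar\sigma(1-\bar\sigma)=\ell(1-\bar\sigma)+\frac{\bar\sigma}2-\Big[\frac\sigma{1+\sigma}\Big]_{a_*}\le\ell(1-\bar\sigma).$$

Thus $\max a\bar\sigma^2\le\ell\bar\sigma(a_*)$. Since $\ell\le1$,

$$\Xi\ge1-\ell+\ell\big(\bar\sigma(0)-\bar\sigma(a_*)\big)>0.$$

This proves (11), and so $\mathcal J\gtrsim\int\delta^{-n-2}|\nabla V|^2$. The definition of $\mathcal J$ and Young's inequality now give $\mathcal J\gtrsim\int(|\nabla_\zeta V|^2+(\Delta V)^2)K$. We conclude with the identity

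$$\int\big(|\nabla^2V|^2-(\Delta V)^2\big)K=\int\big(|\nabla V|^2\Delta K-\nabla^2K(\nabla V,\nabla V)\big).\qquad\square$$

*Proof of Theorem 3. Step 1: the weighted estimate on $\Gamma$.* Let $\delta_\varepsilon=\delta+\varepsilon$. Convolve $K$ with a rescaled nonnegative mollifier, supported in $\{\delta<2\varepsilon\}$ and $\gtrsim\varepsilon^{-n-4}$ on $\{\delta<\varepsilon\}$. The result $K_\varepsilon$ is smooth and satisfies the bounds of $K$ with $\delta_\varepsilon$ in place of $\delta$. Average (10) over the position of the pole. We obtain (10) for $K_\varepsilon$ and $\delta_\varepsilon$, with $V(0)^2$ replaced by $c\,\varepsilon^{-n-4}\int_{\{\delta<\varepsilon\}}V^2$.

Now use normal coordinates centred at $z$. If $V$ is supported in $\tilde B_{2r}(z)$, then $2\mathcal E(V,K_\varepsilon V)$ differs from the flat expression by

$$\lesssim\int\delta_\varepsilon^{1-n}\big(|\nabla_\zeta V|^2+|\nabla^2V|^2+\delta_\varepsilon^{-2}|\nabla V|^2+\delta_\varepsilon^{-4}V^2\big).$$

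The last term is controlled by the others. To see this, integrate $V^2$ against the inequality $\operatorname{div}\big(\delta_\varepsilon^{-n-3}(x,2\zeta)\big)\ge\delta_\varepsilon^{-n-3}$ and use Cauchy–Schwarz. The error is therefore absorbed for $\varepsilon\le r\le r_0$, if $r_0$ is small. By density the resulting inequality holds for $V$ of finite energy.

Take $V=\eta W$, where $\eta$ is a cutoff equal to $1$ on $\tilde B_r$ and supported in $\tilde B_{2r}$. The integrands of $\mathcal E(\eta W,K_\varepsilon\eta W)$ and $\mathcal E(W,\eta^2K_\varepsilon W)$ agree outside $\tilde B_{2r}\setminus\tilde B_r$. So these numbers differ by $O(\mathcal N(z,2r)^2)$. By (5) and (7), the second equals $-\langle g,\eta^2K_\varepsilon w\rangle$. Hence

$$M(z,\varepsilon)^2+\sum_{j\ge0,\ 2^{-j}r\ge\varepsilon}E(z,2^{-j}r)^2\lesssim\mathcal N(z,2r)^2+|\langle g,\eta^2K_\varepsilon w\rangle|.\tag{13}$$

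*Step 2: proof of (a).* Take $r=r_0$ and let $\varepsilon\to0$. By (8), for almost every $z$,

$$w(z)^2\lesssim1+\int_{B_{2r_0}(z)}|g|\,|w|\,\delta(z,\cdot)^{-n}.$$

The kernel $\delta^{-n}$ is locally in $L^b$ for every $b<2$. If $w\in L^q$ with $q\ge2$, Young's inequality gives $w^2\in L^{q_1}$ for every $q_1<q$. Iteration proves (a).

*Step 3: local bounds.* Assume (6) with any $\gamma>0$. In this step it is needed only near $z$. Test (7) with $\eta^4W$, and use

$$\|\eta\nabla W\|^2\lesssim\|\eta^2\Delta W\|\,\|W\|+r^{-2}\|W\|^2\quad\text{in }L^2(\tilde B_{2r}).$$

With the elliptic estimate for $\Delta$, this gives the Caccioppoli inequality

$$E(z,r)\lesssim M(z,2r)+r^\gamma.\tag{14}$$

Call $\chi$ a *bump on $B_r(z)$* if it is smooth, supported in $B_r(z)$, and

$$|\chi|+r|\nabla\chi|+r^2|\nabla^2\chi|+r^2|\chi_t|\le1.$$

We extend it to a function $\tilde\chi$ on $\tilde B_r(z)$ by a cutoff in $s$. By (7), $\|\chi w\|_{\mathcal H^1}\lesssim r^{n/2}\mathcal N(z,r)$.

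On $s=0$, the function $\eta^2K_\varepsilon$ is a sum of terms $C\rho^{-n}\chi_\rho$, where $\rho\in[\varepsilon,2r]$ is dyadic and $\chi_\rho$ is a bump on $B_\rho(z)$. The last term of (13) is thus $\lesssim r^\gamma\sup_{\varepsilon\le\rho\le2r}\mathcal N(z,\rho)$. Apply (13) at all scales between $\varepsilon$ and $r$, absorb this finite supremum, and let $\varepsilon\to0$. We get

$$\sup_{\rho\le r}\mathcal N(z,\rho)^2+\sum_{j\ge0}E(z,2^{-j}r)^2\lesssim\mathcal N(z,2r)^2+r^{2\gamma}.\tag{15}$$

*Step 4: proof of (b).* By (15), $\mathcal N$ is bounded and $E(z,r)\to0$. Put

$$r_j=2^{-j}r_0,\quad b_j=E(z,r_j)+r_j^\gamma,\quad\bar W_j=\bar W(z,r_j),\quad S_j=\sum_{i\ge j}b_i^2.$$

By (8) and (15),

$$S_j^{1/2}\lesssim|\bar W_j|+b_j.\tag{16}$$

Let $\chi$ be a bump on $B_{r_j}(z)$. Taking $V=\tilde\chi$ in (7) and using (6) gives $r_j^{-n}|\langle\nu,\chi\rangle|\lesssim b_j$. We also have

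$$\bar W_j\langle\nu,\chi\rangle=\langle\nu,\chi(\bar W_j-w)\rangle.$$

Taking $V=\tilde\chi(\bar W_j-W)$ and using (8) therefore gives $|\bar W_j|\,r_j^{-n}|\langle\nu,\chi\rangle|\lesssim b_j^2$. Together with (16), these two bounds yield

$$r_j^{-n}|\langle\nu,\chi\rangle|\lesssim\frac{b_j^2}{|\bar W_j|+b_j}\lesssim\frac{S_j-S_{j+1}}{S_j^{1/2}}\le2\big(S_j^{1/2}-S_{j+1}^{1/2}\big).$$

Let $\omega_j(z)$ be the supremum of $r_j^{-n}|\langle Lw,\chi\rangle|$ over these bumps. The right side above telescopes, so

$$\sum_{i\ge j}\omega_i(z)\lesssim\mathcal N(z,r_j)+r_j^\gamma.\tag{17}$$

Up to a smoothing operator, $\mathcal T=\mathcal T_1L$ with $\mathcal T_1\in OP^{-2}$. Cut the kernel of $\mathcal T_1$ into dyadic pieces. The $j$th piece has norm $O(r_j^2)$ on $L^2$ and $O(1)$ from $\mathcal H^{-2}$ to $L^2$, so the sum converges on $\mathcal H^{-1}$. By (F1), $\mathcal Tw$ is a smooth bounded function plus a series $\sum w_j$ of smooth functions with

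$$|w_j|+r_j|\nabla w_j|+r_j^2|\partial_tw_j|\lesssim\omega_j.$$

By (17) the series converges boundedly at every point. Off $Z$ we have $\omega_j\lesssim r_j^\gamma$ for large $j$, locally uniformly. For $z'\in B_{r_j}(z)$, the tail $\sum_{i\ge j}|w_i(z')|$ is $\lesssim\mathcal N(z,2r_j)+r_j^\gamma$. Both continuity assertions follow.

*Step 5: proof of (c).* For $z\in Z$ near $z_0$, the density bound and (8) give $|\bar W_j|\lesssim b_j$. Then (16) reads $S_j\lesssim S_j-S_{j+1}$. So $S_j$ decays geometrically, and $\omega_j(z)\lesssim r_j^\alpha$ for some $\alpha\in\,]0,\gamma]$. Any ball of radius $r_j$ either misses $Z$ or lies in a ball of radius $r_{j-1}$ centred on $Z$. Hence $\omega_j\lesssim r_j^\alpha$ in a full neighbourhood of $z_0$, and $\sum w_j$ is $C^\alpha$ there. $\square$

## 3 REGULARITY OF THE MULTIPLIER

We need the following facts on linear equations. The mapping properties are in (Ladyženskaya, Solonnikov and Ural'ceva, 1968, Chapter 4) and (Lions and Magenes, 1972, Chapter 4). The statement on $\Lambda$ belongs to the boundary calculus of (Piriou, 1971) and (Grubb, 1995). Spaces on $\Omega\times R$ are denoted like those on $\Gamma\times R$.

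**(F2)** For compactly supported data, consider the forward solution of $Y_t+AY+Y=S$ in $\Omega\times R$, $Y=\phi$ on $\Gamma\times R$. Write

$$Y=\mathcal P\phi+\mathcal GS,\qquad\partial Y/\partial n_A=\Lambda\phi+kS.$$

These operators commute with time translations. For $1<q<\infty$ and $0<\alpha<1$:

- $\mathcal P$ preserves $L^q$, $C^\alpha$, $\mathcal H^1$ and $\mathcal H^2$, and $\mathcal G$ maps $L^q$ into $\mathcal H^2_q$.
- $k$ maps $L^q$ into $\mathcal H_q^\sigma$ for $\sigma<1-1/q$, $\mathcal H^1$ into $\mathcal H^1$, and $C^\alpha$ into $\mathcal H_q^\sigma$ for $\sigma<1+\alpha$.
- $\Lambda$ is elliptic in $OP^1$, with principal symbol $a_\Gamma^{1/2}(i\tau+|\xi|^2)^{1/2}$.

A subscript $-$ marks the corresponding operators for $-\partial_t+A+1$.

Regularity statements on $y,p,u$ are local in $t\in I$. For $\vartheta\in C_c^\infty(I)$, equations (1) and (3) give

$$\Lambda(\vartheta y)=-\vartheta p-\vartheta\Psi(\cdot,y)-k_1,\qquad\Lambda_-(\vartheta p)=\vartheta(\mu+G'_y-\Psi'_yp)-k_2,\tag{18}$$

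where

$$k_1=k\big[\vartheta_ty+\vartheta(y-\Phi)\big],\qquad k_2=k_-\big[-\vartheta_tp+\vartheta(p-\Phi'_yp+F'_y)\big].$$

The second identity follows by testing (3) with $\vartheta\mathcal P\phi$ for smooth $\phi$. Measures are identified with generalized functions by means of $dS\,dt$.

Let $0\le\theta\in C_c^\infty(I)$ and choose $\vartheta$ with $\vartheta\theta=\theta$. Put $U=\theta u$ and $\tilde\mu=\theta\mu/a_\Gamma$. The principal symbols of $\Lambda_-\Lambda$ and $a_\Gamma L$ agree, so $\mathcal R=(\theta/a_\Gamma)\Lambda_-\Lambda-L\theta$ belongs to $OP^1$. Substituting the first identity of (18) into the second gives the obstacle problem

$$LU+f=\tilde\mu\ge0,\qquad U\ge0,\qquad U\tilde\mu=0\quad\text{on }\Gamma\times R,\tag{19}$$

$$f=\mathcal R(\vartheta u)+\frac\theta{a_\Gamma}\Big(k_2+\Psi'_yp-G'_y-\Lambda_-\big(\Lambda(\vartheta\psi)+\vartheta\Psi+k_1\big)\Big).$$

Set $h=f+U+(L-D)U$. We have $(L+D)(L-D)=-\partial_t^2$, and $L+D$ is elliptic. Hence, for some $\mathcal T\in OP^0$,

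$$\tilde\mu=h-\Delta U,\qquad h=f+U+\mathcal TU_t+\text{a smooth function}.\tag{20}$$

**Proposition 5** *We have $u\in\mathcal H^2_q$ and $f\in\mathcal H^{1/2}_q$ for $2\le q<\infty$. Almost everywhere, $\tilde\mu=h\mathbf 1_{\{U=0\}}$ and $\Delta U=h\mathbf 1_{\{U>0\}}$. The function $U_t$ solves (5) for the set $\{U=0\}$, with $g=f_t$. For $0<\sigma\le1/2$ and $3\le q<\infty$, the condition $u_t\in\mathcal H_q^\sigma$ implies $f_t\in\mathcal H_q^{\sigma-1}$, both globally and near any given point.*

*Proof.* The cutoffs are arbitrary, so each gain of regularity for $U$ is a gain for $u$ on all of $I$.

*Step 1: $u\in\mathcal H^2$.* The trace of $p$ is in $L^{q_0}$. Iterating (F2) and the Sobolev embedding gives $p\in L^{q_0}$ in $\Omega$. By (18), $y\in\mathcal H^1_{q_0}$ on $\Gamma$. Since $q_0>n+2$, $y$ is Hölder continuous on $\Gamma$, and hence in $\bar\Omega$. Thus $k_1\in\mathcal H^1_q$ for all $q$, $f\in L^2$, and $\tilde\mu\in\mathcal H^{-1}$.

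The smoothing operator $P_\varepsilon=\exp(-\varepsilon(D+|\partial_t|))$ preserves positivity, and $P_\varepsilon U\to U$ uniformly and in $\mathcal H^1$. So $\langle\tilde\mu,P_\varepsilon U\rangle\ge0=\langle\tilde\mu,U\rangle$. Put $U_\varepsilon=(U-P_\varepsilon U)/\varepsilon$. Since $0\le(1-P_\varepsilon)/\varepsilon\le\sqrt2L$,

$$\|U_\varepsilon\|_2^2\le\sqrt2\,\langle LU,U_\varepsilon\rangle\le\sqrt2\,\|f\|_2\|U_\varepsilon\|_2.$$

Letting $\varepsilon\to0$ gives $U\in\mathcal H^2$ and $\tilde\mu\in L^2$.

*Step 2: $u_t\in\mathcal H^1$ and $f_t\in L^2$.* By (18) and (F2), we now have $y\in\mathcal H^2$ and $p\in\mathcal H^1\cap L^{q_1}$ for some $q_1>4$, both on $\Gamma$ and in $\Omega$. For $N=2$ this uses $\mathcal H^1\subset L^6$ on $\Gamma\times R$.

Let $d_\lambda$ be the time difference with step $\lambda$, and let $b$ be smooth. Interpolating between $y\in L^\infty$ and $y_t\in L^2$ gives

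$$\|d_\lambda(b(\cdot,y)p)\|_2\lesssim\|d_\lambda p\|_2+|\lambda|^{1-2/q_1}.$$

Since $1-2/q_1>1/2$, both $\vartheta\Psi'_yp$ and $k_2$ lie in $H^{1/2}(R;L^2)$. It follows that $f_t\in\mathcal H^{-1}$. By (19), $d_\lambda\tilde\mu\cdot d_\lambda U\le0$ a.e. Hence $\|d_\lambda U\|_{\mathcal H^1}\le\|d_\lambda f\|_{\mathcal H^{-1}}$, and $U_t\in\mathcal H^1$.

Consequently $y_t\in\mathcal H^1\cap L^4$ on $\Gamma$ and in $\Omega$. The spatial gradient of $y$ is in $L^4$ by the Gagliardo–Nirenberg inequality. So $b(\cdot,y)y_t\in\mathcal H^1$, and the time derivatives of $k_1$ and $\vartheta\Psi(\cdot,y)$ are in $\mathcal H^1$. Then (18) and (F2) give $p_t\in L^2$ on $\Gamma$ and in $\Omega$. Since $y_tp\in L^2$, we obtain $f_t\in L^2$.

*Step 3: the problem for $U_t$.* A continuous, compactly supported $\phi\in\mathcal H^1$ which vanishes on $\{U=0\}$ belongs to $\mathcal H_{\{U=0\}}$. Indeed, it is the weak limit of $\operatorname{sign}(\phi)(|\phi|-\varepsilon)_+$.

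Apply this to the median of the three functions $d_\lambda U/\lambda$, $-d_{-\lambda}U/\lambda$ and $0$. It vanishes on $\{U=0\}$, where the two quotients have opposite signs. The median is a Lipschitz operation, so this function is bounded in $\mathcal H^1$ and tends to $U_t$ in $L^2$. Thus $U_t\in\mathcal H_{\{U=0\}}$, and differentiating (19) gives (5). By Theorem 3(a), $u_t\in L^q$ for every $q<\infty$.

*Step 4: conclusion.* Since $\Delta U=0$ a.e. on $\{U=0\}$, (20) gives the formulas for $\tilde\mu$ and $\Delta U$. Suppose that $u\in\mathcal H^2_q$, and let $\mathcal H^1_q\subset L^{q^*}$ with $q^*<\infty$. Then $\Psi(\cdot,y)\in\mathcal H^2_q$, and $p$, $f$, $h$ belong to $L^{q^*}$. As $|\Delta U|\le|h|$, we get $u\in\mathcal H^2_{q^*}$. Every finite exponent is reached in this way.

It follows that $y,p\in C^\alpha$ in $\bar\Omega$ for every $\alpha<1$. Hence $k_1,k_2\in\mathcal H_q^{3/2}$ and $f\in\mathcal H_q^{1/2}$. Also $y_t\in L^q$ in $\Omega$, so $\partial_tk_1\in\mathcal H_q^{1/2}$ for $q\ge3$. Multiplication by $\Psi'_y(\cdot,y)$ preserves $\mathcal H_q^\sigma$ for $|\sigma|<1$.

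If $u_t\in\mathcal H_q^\sigma$, differentiating (18) now gives $p_t\in\mathcal H_q^{\sigma-1}$. Differentiating the formula for $f$ then gives $f_t\in\mathcal H_q^{\sigma-1}$. The local assertion follows by pseudolocality. $\square$

*Proof of the first part of Theorem 1.* By interpolation, $u_t\in\mathcal H^1\cap L^6\subset\mathcal H_3^{1/2}$. So $g=f_t$ satisfies (6) with $\gamma=1/6$. By Theorem 3(b) and (20), $U_t$, $h$ and $\Delta U$ are bounded.

Let $U(z)=0$. Apply Harnack's inequality and elliptic estimates on each time section. They show that, on compact sets, the rescalings $U_{z,r}$ are bounded in $C^{1,\alpha}$ with respect to $x$ and are Lipschitz in $t$. The bounds are uniform in $z$ and in small $r$.

Let $W$ be the extension of $U_t$, and suppose that $\bar W(z,r_k)\to c$ with $r_k\to0$. Since $E(z,r_k)\to0$, (8) gives $\partial_tU_{z,r_k}\to c$ in $L^2(B_1)$. A uniform limit of $U_{z,r_k}$ is then nonnegative and equals $ct$ on $\{x=0,\ |t|<1\}$. Thus $c=0$, and $M(z,r)\to0$.

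Theorem 3(b) now shows that $U_t$ and $h$ are continuous. Since $U\in\mathcal H^2_q$ for all $q$, $\nabla U$ is continuous too. On intervals where $\theta=1$, we have $h=\mu/a_\Gamma+\Delta u$, which does not depend on the cutoffs.

The equation $\Delta u=h$ on $\{u>0\}$ extends to every $t$ by continuity, and $u(\cdot,t)\in W^{2,q}(\Gamma)$ for every $t$. This proves (4).

Finally, suppose that $h(z)<0$. Since $\mu\ge0$, the set $Z$ is null near $z$, and $\Delta u=h<0$ there. So $u$ has no minimum at $z$, and $z\notin Z$. $\square$

*Proof of Corollary 2.* The solution exists and is unique by strict convexity and coercivity. Let $p\in L^2(Q)$ solve (3a) by transposition, with trace $-v$ and final value $H'_y$. Define the distribution $\mu$ by (3b). Then (18) holds, and $y\in\mathcal H^1$ both in $\Omega$ and on $\Gamma$. In particular $f\in L^2$.

By (F2), each $\phi\in\mathcal H^1$ with compact support in $\Sigma$ is the trace of a state variation produced by an $L^2$ control. Green's formula shows that the derivative of $J$ in this direction is $-\langle\mu,\phi\rangle$. The directions $\phi\le0$ are feasible, and so are $\phi=\pm\chi u$ for $\chi\in C_c^\infty(\Sigma)$. Hence $\mu$ is a nonnegative measure and $\langle\mu,\chi u\rangle=0$.

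The argument with $P_\varepsilon$ gives $u\in\mathcal H^2$, $\mu\in L^2$ and $u\mu=0$. In Step 2 above, all products now have fixed smooth coefficients, so the $L^\infty$ and $L^{q_1}$ bounds are not needed. We get $u_t\in\mathcal H^1$, $p\in\mathcal H^1$ and $p_t\in L^2$. Thus $u$ is continuous in time with values in $H^{3/2}(\Gamma)\subset C(\Gamma)$, and $y$ is continuous. Also $v\in H^1_{loc}(\Sigma)\subset L^6_{loc}(\Sigma)$, and $6>N+1$. $\square$

## 4 THE BOUNDARY OF THE ACTIVE SET

We use classical results on global solutions of the obstacle problem (Caffarelli, 1998; Weiss, 1999; Petrosyan, Shahgholian and Uraltseva, 2012, Chapters 3 and 5).

**(F3)** Let $u_0\ge0$ satisfy $\Delta u_0=\mathbf 1_{\{u_0>0\}}$ in $R^n$, with $0\in\partial\{u_0>0\}$. Then $u_0$ is convex. If its zero set is null, $u_0$ is a quadratic form. Otherwise the zero set has density $1/2$ at the origin. If the zero set fills at least a fixed proportion of every ball centred at $0$, then $u_0=\frac12(x\cdot e)_+^2$ for a unit vector $e$.

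Fix $z_0\in\partial Z$ with $h(z_0)>0$, and take $\theta=1$ near $t_0$. We work in a small neighbourhood of $z_0$ on which $h\ge\frac34h(z_0)$.

*Step 1: blow-up limits.* If $u(x,t)>0$, the maximum principle for $u(\cdot,t)-c\operatorname{dist}(x,\cdot)^2$ gives

$$\sup_{\operatorname{dist}(x,\cdot)\le r}u(\cdot,t)\ge cr^2$$

for small $r$. By continuity this also holds when $(x,t)\in\partial Z$.

Let $z_k\in\partial Z$ and $r_k\to0$. Along a subsequence, $u_{z_k,r_k}/h(z_k)$ and its spatial gradient converge locally uniformly. The limit $u_0$ does not depend on $t$, because $u_t$ is continuous and vanishes on $Z$. By (4) and the lower bound above, $u_0$ is as in (F3). The same bound shows that compact subsets of $\operatorname{int}\{u_0=0\}\times R$ eventually lie in the rescaled active sets. The boundary of a convex set is null, so the characteristic functions of the zero sets converge a.e.

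If $\operatorname{dens}(z_0,r)\to0$, every limit at $z_0$ has a null zero set, and (ii) follows. Uniform convergence then shows that $Z(t_0)$ has density zero at $x_0$. In case (i) that density is $1/2$. It remains to prove (i) when

$$\limsup_{r\to0}\operatorname{dens}(z_0,r)>\kappa\quad\text{for some }\kappa\in\,]0,1/4].$$

*Step 2: density and flatness at all scales.* There are $\lambda_0,r_1>0$ with the following property. If $z\in\partial Z\cap B_{r_1}(z_0)$, $r\le r_1$ and $\operatorname{dens}(z,r)\ge\kappa$, then $\operatorname{dens}(z,\lambda r)\ge1/4$ for some $\lambda\in[\lambda_0,1/2]$. Otherwise Step 1 would give a limit whose zero set has positive measure and density at most $1/4$ at the origin, contrary to (F3).

Choose $r\le r_1$ with $\operatorname{dens}(z_0,r)>\kappa$. This inequality persists for centres near $z_0$, and we iterate the property above. It follows that $\operatorname{dens}$ is bounded below at all small scales, uniformly on $\partial Z$ near $z_0$. The same holds for all $z\in Z$ near $z_0$, since $B_{r/2}(z)$ either lies in $Z$ or meets $\partial Z$. By Theorem 3(c) and (20), $u_t$ and $h$ are Hölder continuous near $z_0$.

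By (F3), all the limits of Step 1 with centres near $z_0$ are now half-space solutions. So there are unit vectors $e=e(z,r)$ such that, in normal coordinates at $z\in\partial Z$ and within $B_r(z)$,

$$|\nabla u-h(z)(x\cdot e)_+e|\le\varepsilon(r)r,\qquad\{x\cdot e\le-\varepsilon(r)r\}\subset Z\subset\{x\cdot e\le\varepsilon(r)r\}.\tag{21}$$

Here $\varepsilon(r)\to0$ uniformly for $z$ near $z_0$.

*Step 3: expansion of the derivatives of $u$.* Extend the coordinate fields of a normal chart at $x_0$ to smooth fields on $\Gamma$. Let $\mathcal X$ be the real span of these fields and $\partial_t$. For $X\in\mathcal X$, the function $XU$ solves (5) with

$$g=Xf+[X,L]U.$$

For a spatial field, this holds because $XU\in\mathcal H^1$ is continuous and vanishes on $\{U=0\}$.

Since $u_t$ is Hölder continuous near $z_0$, we can use Proposition 5 with a fixed small $\sigma$ and large $q$. Thus $g$ satisfies (6) near $z_0$ with some $\gamma\in\,]1,2[$ and a constant $O(|X|)$. Fix $\beta\in\,]1,\gamma[$.

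Let $W_X$ be the extension of $XU$, and let $M_X$ be the corresponding function $M$. Let $\Theta_e(x,s)$ be the solution of the heat equation in $R^n$, at time $|s|$, with initial value $(x\cdot e)_+$.

**Proposition 6** *There is a constant $C_0$ such that, for each $\lambda\in\,]0,1/16[$, the following holds for all sufficiently small $r$, uniformly for $z\in\partial Z$ near $z_0$. If $X\in\mathcal X$ and $\varrho\ge M_X(z,r)+|X|r^\beta$, there is a number $c$ with $|c|\le C_0\varrho/r$ such that the quadratic means of $W_X-c\,\Theta_{e(z,r)}$ on $\tilde B_{\lambda r}(z)$ and on $B_{\lambda r}(z)$ are at most $C_0\lambda^2\varrho$.*

*Proof.* Take any sequence of such data with $r\to0$. Rescale $W_X/\varrho$ to $\tilde B_1$, and rotate so that $x\cdot e=x_n$. By (14), a subsequence converges weakly in energy on $\tilde B_{1/2}$. The functions and their traces on $s=0$ converge strongly in $L^2$. It suffices to show that every limit $V$ satisfies

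$$|V-c\,\Theta_e|\le C\delta^2\ \text{ in }\tilde B_{1/16},\qquad|c|\le C,$$

with $C$ independent of the sequence. We shrink the cylinder slightly at each step below.

The function $V$ is even in $s$. By (21), its trace vanishes for $x_n\le0$. The rescaled right sides are $O(r^{\gamma-\beta})$. Hence

$$\int\big(\nabla_\zeta V\cdot\nabla_\zeta V'+\Delta V\,\Delta V'\big)=0$$

for every compactly supported $V'$ of finite energy whose trace vanishes on $\{x_n<\epsilon\}$ for some $\epsilon>0$. By translating $V'$, we may also take $\epsilon=0$.

This problem is invariant under translations in $(x',t)$. Caccioppoli's inequality for difference quotients shows that all derivatives of $V$ in these variables solve the same problem, with bounded energy. In the two variables $(x_n,s)$, the space $W_2^{2,1}$ embeds in the continuous functions. So $V$ and all these derivatives are bounded and continuous.

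For $s>0$ we have

$$(\partial_s+\Delta)(V_s-\Delta V)=-V_{tt}.$$

For fixed $t$ this is a backward heat equation in $(x,s)$ with bounded right side, and $s=0$ is its final time. Local estimates give $|V_s-\Delta V|\le C$ up to $s=0$.

For $x_n>0$, the function $V$ is smooth across $s=0$ by hypoellipticity, and $V_s=0$ there by evenness. Thus $|\partial_n^2V(x,t,0)|\le C$ for $x_n>0$. The same holds for the derivatives of $V$ in $(x',t)$. Therefore

$$V(x,t,0)=c(x',t)(x_n)_++O(x_n^2),$$

where $c(x',t)$ is bounded and Lipschitz.

Put $c=c(0,0)$ and fix $t$. The function $V-c\,\Theta_e$ is bounded, solves a heat equation in $(x,s)$ with bounded right side, and has initial values $O(|x|^2+|t|)$. Comparison with $\pm C(|x|^2+|t|+(2n+1)s)$ completes the proof. $\square$

*Step 4: directions along which $u$ is flat.* Let $Y\in\mathcal X$ be spatial, and take $\varrho=M_Y(z,r)+r|Y|$. Compare Proposition 6 on $B_{\lambda r}$ with (21). For small $r$, the constant $c$ satisfies

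$$|c-h(z)\,Y\cdot e|\le C\lambda\varrho/r.$$

Consequently

$$M_Y(z,\lambda r)\le C\lambda r\,|Y\cdot e|+C\lambda^2\big(M_Y(z,r)+r|Y|\big).\tag{22}$$

Iterating (22) with one fixed $\lambda\le1/(2C)$ gives $M_Y(z,r)\le C_1r|Y|$ for all small $r$.

We now choose $\lambda$ again. The constants $C$ below do not depend on it. Regard $e=e(z,r)$ as a field in $\mathcal X$. For small $\lambda$, its constant $c_e$ in Proposition 6 is at least $h(z_0)/2$. Given $X,\varrho,c$ as in that proposition, the field $X'=X-(c/c_e)e$ satisfies

$$|X'-X|\le C\varrho/r,\qquad M_{X'}(z,\lambda r)\le C\lambda^2\varrho\le\tfrac12\lambda^\beta\varrho.$$

Let $r_*$ be small and put $r_k=\lambda^kr_*$. Suppose that $M_X(z,r_*)\le Br_*^\beta$ and $|X|\le B/2$. Starting from $X_0=X$, apply the last estimate with $\varrho=2Br_k^\beta$. By induction we obtain fields $X_k$ with

$$|X_k|\le B,\qquad M_{X_k}(z,r_k)\le Br_k^\beta,\qquad|X_{k+1}-X_k|\le CBr_k^{\beta-1}.$$

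The bound $|X_k|\le B$ is preserved because the corrections add up to at most $CBr_*^{\beta-1}\le B/2$.

The limit $X_z$ differs from $X_k$ by a spatial field of size at most $CBr_k^{\beta-1}$. Hence $M_{X_z}(z,r)\lesssim r^\beta$. Applying (8), (14) and (15) at the points of $B_r(z)$ gives, for small $r$,

$$|X_zu|\lesssim r^\beta\quad\text{in }B_r(z).\tag{23}$$

We first use this with $X=\partial_t$ and $B$ large. If $n=2$, we also take for $X$ a unit spatial field orthogonal at $x_0$ to $e(z_0,r_*/\lambda)$. Rotate the chart so that this field is $\partial_1$. By (22), $M_X(z,r_*)\le C\lambda r_*$ at $z=z_0$, and by continuity also for $z$ near $z_0$. We can take $B=C\lambda r_*^{1-\beta}+2$. Then

$$|X_z-\partial_1|\le C(\lambda+r_*^{\beta-1})\le\tfrac12,$$

if $\lambda$ and then $r_*$ are chosen small.

Now take linear combinations. For $X=\partial_t$, and also for $X=\partial_1$ when $n=2$, estimate (23) holds with

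$$X_z=X-b_X(z)\partial_n,$$

where $b_X$ is bounded on $\partial Z$ near $z_0$.

*Step 5: the graph.* If $n=2$, (21) and (23) show that $(\partial_1-b_{\partial_1}\partial_2)\cdot e(z,r)\to0$ uniformly. So $|\partial_n\cdot e(z,r)|\ge c_1>0$ for small $r$. For $n=1$ this is obvious. By (21), $e(z,r)$ and $e(z',r')$ are uniformly close when $r$ is small, $\delta(z,z')\le r/4$ and $r/2\le r'\le r$. The sign of $\partial_n\cdot e$ is therefore constant for $z$ near $z_0$ and small $r$. We may assume that it is positive.

Let $z'\notin Z$ be near $z_0$, and let $z\in\partial Z$ be a nearest point, at distance $d$. The ball $B_d(z')$ misses $Z$. So (21), at scale $2d$, gives $x\cdot e\ge d/2$ at $z'$, and hence $\partial_nu(z')\gtrsim d$. With (23) we obtain

$$\frac{Xu(z')}{\partial_nu(z')}=b_X(z)+O(d^{\beta-1}).\tag{24}$$

Next let $z,\tilde z\in\partial Z$ be at distance $d$. By (21) there is a point of $B_{2d}(z)$ where $\partial_nu\gtrsim d$. Using (23) at that point for both $z$ and $\tilde z$ gives

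$$|b_X(z)-b_X(\tilde z)|\lesssim d^{\beta-1}.$$

Thus the quotients in (24) extend continuously to $\partial Z$, and their boundary values are Hölder continuous.

Near $z_0$ we have $\partial_nu>0$ wherever $u>0$. By (21), in a small box around $z_0$, each segment parallel to the $x_n$ axis starts in $Z$ and ends in $\{u>0\}$. Hence $Z=\{x_n\le\varphi(x',t)\}$ in this box.

Since $u$ is $C^1$, the level sets $\{u=\epsilon\}$ are graphs of $C^1$ functions $\varphi_\epsilon$ for small $\epsilon>0$, and $X\varphi_\epsilon=-Xu/\partial_nu$. These derivatives are bounded, so $\varphi_\epsilon\to\varphi$ uniformly. By (24), $X\varphi_\epsilon$ converges uniformly as well. Therefore $\varphi$ is $C^1$ and

$$X\varphi(x',t)=-b_X(x',\varphi(x',t),t),$$

which is Hölder continuous. This proves (i) and completes the proof of Theorem 1. $\square$

**Remark** Theorem 1 does not describe $\partial Z$ at points where $h=0$. There it shows only that the density of $\mu$ tends to zero. We do not treat $N\ge4$, the final time, active control constraints, or constraints which are active inside $\Omega$.

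In (Raymond, 1996, 1997) and (Casas, 1997) the multiplier is a measure, and this is still so in the boundary control problem of (Casas, Chrysafinos and Mateos, 2026). For elliptic problems, Bergounioux and Kunisch (2003) describe the multiplier under regularity assumptions on the active set, and Casas, Mateos and Vexler (2014) prove that the adjoint state is bounded. Regularity for parabolic problems with distributed control is studied in (Christof and Vexler, 2021); see also the discussion in (Casas, Mateos and Rösch, 2024). None of these works proves regularity of the boundary of the active set. Theorem 1 is a parabolic counterpart of the regularity theory for first order state constraints in ordinary differential equations (Hager, 1979).

The alternative in Theorem 1 is the one found by Caffarelli (1977) for the Laplacian. Blank (2001) treated continuous right sides, and Step 2 of Section 4 follows that line of argument. The nonlocal theory of (Caffarelli, Ros-Oton and Serra, 2017) and (Figalli, Ros-Oton and Serra, 2023) needs a maximum principle, which the model operator $(\Delta^2-\partial_t^2)^{1/2}$ lacks. If it had one, $(|\xi|^4+\tau^2)^{1/2}-|\xi|^2$ would be a Lévy exponent vanishing on $\tau=0$, and hence independent of $\xi$. Andersson (2016) obtained free boundary regularity without a maximum principle for the Signorini problem of elasticity.

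Several tools are borrowed. Testing with the fundamental solution as a weight is Maz'ya's method (see Maz'ya, 2002). The added variable is in the spirit of (Caffarelli and Silvestre, 2007), and the difference quotients of Section 3 follow (Frehse, 1971). The passage from quotients of derivatives to a $C^{1,\alpha}$ graph comes from (Athanasopoulos and Caffarelli, 1985).
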